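# Short Proofs for Three Classes of Facets of the Uncapacitated Single Allocation p-Hub Center Polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jütte, Gavriliouk, and Hamacher determined the dimension of the polyhedron of the radius formulation of the uncapacitated single allocation p-hub center problem (USApHCP) and gave three classes of non-elementary facets. We give short, self-contained proofs of these results for $n$ nodes and $2\le p\le n-2$ hubs. The spoke-concentration and increasing-distances facets follow from one reduction to a single hub. The focus-element facets follow from counting arcs of two kinds.

The proofs need fewer hypotheses than the original statements. A distinctness condition on the focus-element inequalities is removed, and we determine exactly which increasing-distances inequalities define facets.

**Keywords:** hub location, polyhedral analysis, facets, star inequalities

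## 1 Introduction

In the single allocation p-hub center problem, $p$ nodes of a network become *hubs*. Each remaining node, called a *spoke*, is attached to one hub, and the most expensive origin-destination route is to be made as cheap as possible. The problem goes back to Campbell 1994. Integer programming models were given by Kara and Tansel 2000 and by Ernst et al. 2009. We study the *radius formulation* of the latter, with the upper bounds on the radii added by Jütte, Gavriliouk, and Hamacher 2007 (JGH for short).

Let $V=\{1,\dots,n\}$, let $d_{ik}$ be the distance from $i$ to $k$, and let $\alpha\in[0,1]$ be the discount factor. The variable $X_{ik}$ indicates that $i$ is allocated to $k$, and $r_k$ is the radius of $k$. One minimizes $z$ subject to the following constraints, for all $i,k,l\in V$:

$$
\begin{aligned}
z&\ge r_k+r_l+\alpha d_{kl}, &&(1)\\
r_k&\ge d_{ik}X_{ik}, &&(2)\\
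r_k&\le MX_{kk}, &&(3)\\
\textstyle\sum_{j\in V}X_{ij}&=1, &&(4)\\
X_{ik}&\le X_{kk}, &&(5)\\
\textstyle\sum_{j\in V}X_{jj}&=p, &&(6)\\
r_k\ge0,\quad X_{ik}&\in\{0,1\}. &&(7)
\end{aligned}
$$

Let $\mathcal X$ be the set of feasible points, and let $q=n-p$ be the number of spokes. Throughout we assume

$$p\ge2,\qquad q\ge 2,\qquad d_{kk}=0,\qquad 0<d_{ik}<M\quad(i\ne k).$$

These conditions follow from the standing assumptions of JGH. We use neither symmetry nor the triangle inequality.

The main result of JGH is that $\operatorname{conv}(\mathcal X)$, which has dimension $n^2$, has three classes of non-elementary facets. The result originates in the thesis of Baumgartner 2003, of which we have seen only the abstract, so our comparison is with JGH. They obtain the dimension by lifting affinely independent points from the p-facility location polytope, whose dimension they take from Cornuejols, Nemhauser, and Wolsey 1990. Each facet class is then derived from its own list of identities between the coefficients of a hyperplane. The three lists contain 21 identities, and the constructions of points needed to verify them are omitted there.

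We use the same standard facet criterion, but two observations replace those lists. First, a linear equation that holds whenever $k$ is a spoke reduces to one in $X_{1k},\dots,X_{nk}$ and $r_k$. This turns two of the classes into questions about a single hub. Second, once the variables $X_{ii}$ are eliminated, a focus-element inequality says that a solution uses at least as many arcs of one kind as of another. Starting from the solutions that send every spoke to the focus element, its coefficients can be read off in turn. All required points are given below, and no earlier polyhedral result is assumed.

Several ingredients are known. Describing p-median solutions by their $n-p$ allocation arcs is the viewpoint of Avella and Sassano 2001. Our reduction to one hub is similar in spirit to the use of knapsack relaxations in concentrator location; see Labbé and Yaman 2006. The increasing-distances inequalities are star inequalities in the sense of Atamtürk, Nemhauser, and Savelsbergh 2000 (see also Günlük and Pochet 2001). Their telescoping validity proof and nested tight points are standard; compare Luedtke, Ahmed, and Nemhauser 2010. Further p-median facets appear in de Farias 2001 and Zhao and Posner 2011, and we do not claim that our slightly larger focus-element class is absent from that literature.

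Section 2 introduces the coordinates and computes the dimension. Section 3 gives the reduction to one hub and applies it to the constraints of the formulation. Section 4 proves the three facet theorems, numbered as in JGH. We do not revisit separation.

## 2 Dimension of the polyhedron

**Definition 2.1** An *arc* is a pair $(i,j)$ of distinct nodes, with *tail* $i$ and *head* $j$. An *allocation* is a set of $q$ arcs with distinct tails in which no tail is also a head. Its tails are its spokes, and the other $p$ nodes are its hubs. For $a\notin S$ we write $S\to a$ for $\{(i,a):i\in S\}$.

Allocations correspond exactly to the binary solutions of (4)–(6). To extend an allocation to a feasible point, give each spoke radius $0$, give each hub $k$ any radius in the interval $[\max_i d_{ik}X_{ik},\,M]$, and take $z$ large enough. These intervals have positive length.

Let $L$ be the affine space defined by (4) and (6). Substituting $X_{ii}=1-\sum_{j\ne i}X_{ij}$ identifies $L$ with the hyperplane

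$$\sum_{i\ne j}X_{ij}=q$$

in the space of the $n^2+1$ variables $X_{ij}$ $(i\neq j)$, $r_k$ and $z$. Hence $\dim L=n^2$. This hyperplane misses the origin, so every affine function on $L$ can be written uniquely as

$$\ell=\sum_{i\ne j}w_{ij}X_{ij}+\sum_k\beta_kr_k+\gamma z .$$

We call such a function a *form* and always denote its coefficients by $w,\beta,\gamma$. For a set $E$ of arcs, $w(E)$ is the sum of their weights $w_{ij}$.

**Lemma 2.2** *Let $U$ be a finite set and $1\le m<|U|$. If a real function on $U$ has the same sum over all $m$-subsets, then it is constant. In particular, the incidence vectors of the $m$-subsets span $\mathbb R^U$.*

**Proof:** Any two elements of $U$ can be completed to $m$-subsets by the same $m-1$ further elements, so they have the same value. If the common sum is zero, so is this value. Thus only the zero vector is orthogonal to all the incidence vectors. $\square$

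**Lemma 2.3** *Let $\ell$ be a form.*

*(i) If $\ell$ vanishes at all feasible points with a given allocation $E$, then $\gamma=0$, $\beta_k=0$ for each hub $k$ of $E$, and $w(E)=0$.*

*(ii) Fix $a\in V$. If $\ell$ vanishes at all feasible points whose allocation has the shape $S\to a$, then $\gamma=0$, $\beta=0$, and $w_{ia}=0$ for all $i\neq a$.*

**Proof:** (i) For large $z$, the variable $z$ and the radii of the hubs can be varied independently. The other radii are zero.

(ii) Here $S$ ranges over the $q$-subsets of $V\setminus\{a\}$. Since $q\le n-2$, each node is a hub of one of these allocations. Apply (i) and Lemma 2.2. $\square$

**Theorem 2.4** $\dim\operatorname{conv}(\mathcal X)=n^2$.

**Proof:** By Lemma 2.3(ii), applied to every $a$, only the zero form vanishes on $\mathcal X$. So the affine hull of $\mathcal X$ is $L$. $\square$

Let $s\ge0$ be a valid inequality, where $s$ is a nonzero form. Call a feasible point *tight* if $s=0$ there. By Theorem 2.4, the usual criterion reads:

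> $s\ge 0$ defines a facet if and only if every form that vanishes at all tight points is a multiple of $s$.

## 3 Elementary facets

Fix a node $k$ and put $y=(X_{kk},(X_{ik})_{i\ne k},r_k)\in\mathbb R^{n+1}$. If $k$ is a spoke, then $y=0$. The next lemma shows that no other equations hold at all such points.

**Lemma 3.1** *A form that vanishes at all feasible points at which $k$ is a spoke is a linear combination of the entries of $y$.*

**Proof:** Each node $l\neq k$ is a hub of some allocation in which $k$ is a spoke. By Lemma 2.3(i), $\gamma=0$ and $\beta_l=0$ for $l\ne k$.

Let $a,b\neq k$ be nodes, possibly equal, and let $S$ be a $(q-1)$-subset of $V\setminus\{k,a,b\}$. Such subsets exist because $1\le q-1\le n-3$. Then $\{(k,a)\}\cup(S\to b)$ is an allocation, so

$$w_{ka}+\sum_{i\in S}w_{ib}=0. \tag{8}$$

For $a=b$, Lemma 2.2 shows that $w_{ib}$ has the same value $\lambda_b$ for all $i\notin\{k,b\}$. Now (8) says that $w_{ka}=(1-q)\lambda_b$ for all $a,b\ne k$. Hence all $\lambda_b$ equal one number $\lambda$.

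So $w$ equals $\lambda$ on the arcs avoiding $k$ and $(1-q)\lambda$ on the arcs leaving $k$. The same is true of the form

$$\lambda qX_{kk}=\lambda\Big(\sum_{i\ne j}X_{ij}-q\sum_{a\ne k}X_{ka}\Big).$$

The difference of the two forms therefore involves only $r_k$ and the arcs entering $k$. $\square$

If $k$ is a hub, then $y$ is one of the vectors

$$y(S,\rho)=(1,\chi^S,\rho),\qquad S\subseteq V\setminus\{k\},\quad |S|\le q,\quad \max_{i\in S}d_{ik}\le\rho\le M,$$

where $\chi^S$ is the incidence vector of $S$ and $\max\emptyset=0$. We call these vectors *profiles*. Every profile occurs at a feasible point: allocate $S$ to $k$, choose $p-1\ge1$ further hubs outside $S\cup\{k\}$, and allocate the remaining nodes to one of them. The profiles span $\mathbb R^{n+1}$, since they include $y(\emptyset,0)$, $y(\emptyset,M)$ and all $y(\{i\},M)$.

**Proposition 3.2 (Reduction to one hub)** *Let $0\ne g\in\mathbb R^{n+1}$. Suppose that $g\cdot y\ge0$ holds for all profiles, with equality for $n$ linearly independent ones. Then $g\cdot y\ge0$ defines a facet of $\operatorname{conv}(\mathcal X)$.*

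**Proof:** The inequality is valid, and $g\cdot y$ is a nonzero form because the profiles span $\mathbb R^{n+1}$. All points at which $k$ is a spoke are tight. By Lemma 3.1, a form vanishing at the tight points can thus be written as $g'\cdot y$. Both $g$ and $g'$ are orthogonal to the same $n$ independent vectors in $\mathbb R^{n+1}$, so $g'$ is a multiple of $g$. $\square$

The elementary facets of JGH follow at once. They are not needed in Section 4.

**Proposition 3.3** *For $i\ne k$, each of $X_{ik}\ge0$, $X_{ik}\le X_{kk}$ and $r_k\le MX_{kk}$ defines a facet of $\operatorname{conv}(\mathcal X)$.*

**Proof:** With $j$ ranging over $V\setminus\{i,k\}$, each row below lists $n$ independent tight profiles.

| Inequality | Tight profiles |
|---|---|
| $X_{ik}\ge0$ | $y(\emptyset,0),\ y(\emptyset,M),\ y(\{j\},M)$ |
| $X_{ik}\le X_{kk}$ | $y(\{i\},d_{ik}),\ y(\{i\},M),\ y(\{i,j\},M)$ |
| $r_k\le MX_{kk}$ | $y(\emptyset,M),\ y(\{i\},M),\ y(\{j\},M)$ |

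$\square$

Their remaining elementary facet, constraint (2) for a node $i$ farthest from $k$, is the case $m=1$ of Theorem 4.5.

## 4 Non-elementary facets

**Theorem 4.1 (Spoke-concentration facets)** *For each $k\in V$, the inequality*

$$(n-p)X_{kk}\ge\sum_{i\ne k}X_{ik} \tag{9}$$

*defines a facet of $\operatorname{conv}(\mathcal X)$.*

**Remark 4.2** Summing (5) over $i\neq k$ gives (9) with the weaker coefficient $n-1$ in place of $n-p$.

**Proof:** On a profile $y(S,\rho)$, the inequality reads $q\ge|S|$, so it is valid. By Lemma 2.2, there are $n-1$ subsets $S\subset V\setminus\{k\}$ of size $q$ with independent incidence vectors. Take their profiles with $\rho=M$, and take one of the sets a second time with a smaller admissible $\rho$. These $n$ profiles are tight and independent, so Proposition 3.2 applies. $\square$

The second class involves several hubs and is treated directly.

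**Theorem 4.3 (Focus-element facets)** *Let $A\subset V$ with $|A|=n-p$, and put $B=V\setminus A$. Let $a\in A$ and $A^*\subset A\setminus\{a\}$ with $|A^*|\le n-p-2$, and put $C=A\setminus(A^*\cup\{a\})$. For each $k\in A^*$ choose a node $b_k\in B$. Then*

$$\sum_{i\in A}X_{ii}\ \ge\ \sum_{j\in B}X_{ja}+\sum_{c\in C}X_{ac}+\sum_{k\in A^*}X_{b_kk} \tag{10}$$

*defines a facet of $\operatorname{conv}(\mathcal X)$.*

**Remark 4.4** JGH require the nodes $b_k$ to be pairwise different, which is not needed here. The bound on $|A^*|$ just says that $C\ne\emptyset$.

**Proof:** Since $|B|=p$, equations (4) and (6) give

$$\sum_{i\in A}X_{ii}=\sum_{j\in B}(1-X_{jj})=\sum_{j\in B}\sum_{l\ne j}X_{jl}. \tag{11}$$

We divide the arcs into three kinds:

- the *positive* arcs are those with tail in $B$, except the arcs $(j,a)$ and $(b_k,k)$;
- the *negative* arcs are the arcs $(a,c)$ with $c\in C$;
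- all other arcs are *neutral*.

By (11), inequality (10) is $s\ge0$, where the form $s$ has weight $1$ on positive arcs, $-1$ on negative arcs and $0$ on neutral arcs.

*Validity:* An allocation contains at most one negative arc. Suppose it contains $(a,c)$, and let $h$ be the number of its hubs in $A$. By (11), exactly $h$ of its arcs have their tail in $B$. As $a$ is a spoke, each neutral one among these is $(b_k,k)$ for some hub $k\in A^*$. There are at most $h-1$ such hubs, because $c$ is a hub in $A\setminus A^*$. Hence the allocation contains a positive arc.

*Facet-defining:* Let $\ell$ vanish at all tight points. Tightness depends only on the allocation, so $w(E)=0$ for every tight allocation $E$, by Lemma 2.3(i).

1. *Arcs entering $a$.* They are all neutral, so all allocations $S\to a$ are tight. By Lemma 2.3(ii), $\gamma=0$, $\beta=0$, and these arcs have weight zero.

2. *Neutral arcs $(i,l)$ avoiding $a$.* Choose a $(q-1)$-subset $S$ of $V\setminus\{a,i,l\}$. The allocation $\{(i,l)\}\cup(S\to a)$ is tight, so $w_{il}=0$ by step 1.

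3. *Neutral arcs $(a,l)$.* If $l\in B$, use the allocation $A\to l$. If $l\in A^*$, use $((A\setminus\{l\})\cup\{b_l\})\to l$. In both cases all arcs are neutral, and all but $(a,l)$ are covered by step 2. So $w_{al}=0$.

4. *Positive and negative arcs.* Let $(j,l)$ be positive. If $l\in C$, put $c=l$; otherwise let $c\in C$ be arbitrary. Take the arcs
$$\{(j,l)\}\cup\big((A\setminus\{c\})\to c\big),$$
and if $l\in A^*$, replace $(l,c)$ by $(b_l,l)$. In that case $b_l\ne j$, since $(j,l)$ is positive. The result is an allocation whose only non-neutral arcs are $(j,l)$ and $(a,c)$. It is tight, so steps 1–3 give
$$w_{jl}=-w_{ac}. \tag{12}$$

Since $p\geq2$, there is an arc with both ends in $B$. It is positive, and it satisfies (12) for every $c\in C$. So all negative arcs have one weight $-\lambda$. By (12), all positive arcs have weight $\lambda$. Thus $\ell=\lambda s$. $\square$

For the last class we return to a single hub.

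**Theorem 4.5 (Increasing-distances facets)** *Let $k\in V$, and let $T=\{a_1,\dots,a_m\}$ be a set of $m\ge1$ nodes other than $k$. Put $\delta_0=0$ and $\delta_j=d_{a_jk}$, and assume $\delta_1\le\dots\le\delta_m=\max_i d_{ik}$. Consider*

$$r_k\ge\sum_{j=1}^m(\delta_j-\delta_{j-1})X_{a_jk}. \tag{13}$$

*(i) Inequality (13) is valid for $\operatorname{conv}(\mathcal X)$.*

*(ii) It defines a facet if $m<n-p$. It also does so if $m=n-p$ and $d_{ik}\le\delta_{m-1}$ for all $i\notin T$.*

*(iii) If $\delta_1<\dots<\delta_m$, it defines a facet in no other case.*

**Remark 4.6** Theorem 4.5 of JGH is the case $p\le\lfloor n/2\rfloor$ and $m=t+1\le p$, where their farthest node $i_k$ is our $a_m$. In that case $m\le p\le n-p$. Each of their hypotheses $t\le p-2$ and $p\le\lfloor(n-1)/2\rfloor$ gives $m<n-p$. Their alternative hypothesis, that $d_{ik}\le d_{a_tk}$ for all $i\notin\{a_1,\dots,a_t\}$, implies the distance condition in (ii). So all their cases are covered.

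A node $a_j$ with $\delta_j=\delta_{j-1}$ can be deleted from $T$ without changing (13). Hence (ii) and (iii) decide the facet question for every inequality of this class.

**Proof:** Put $S_h=\{a_1,\dots,a_h\}$, with $S_0=\emptyset$.

*Validity:* Given a profile $y(S,\rho)$, let $h$ be the largest index with $a_h\in S$, or $h=0$ if there is none. Then

$$\sum_{j:\,a_j\in S}(\delta_j-\delta_{j-1})\ \le\ \sum_{j=1}^h(\delta_j-\delta_{j-1})=\delta_h\ \le\ \rho. \tag{14}$$

*Facet-defining:* Take the profiles $y(S_h,\delta_h)$ for $h=0,\dots,m$. Follow them, for each $i\notin T\cup\{k\}$, by

$$y(S_m\cup\{i\},\delta_m)\quad\text{if } m<q,\qquad\qquad y(S_{m-1}\cup\{i\},\delta_{m-1})\quad\text{if } m=q.$$

Under the hypotheses of (ii), these are $n$ tight profiles. Each is nonzero in a coordinate in which all earlier ones vanish, so they are independent. Proposition 3.2 applies.

*Necessity:* If the $\delta_j$ increase strictly, equality in (14) forces $S\supseteq S_h$ and $\rho=\delta_h$. Suppose that neither condition in (ii) holds. If $m>q$, put $i=a_m$. If $m=q$, choose $i\notin T$ with $d_{ik}>\delta_{m-1}$. In both cases, a tight profile with $i\in S$ would have $h=m$ and hence $|S|\ge|T\cup\{i\}|>q$, which is impossible. So the form $X_{ik}$ vanishes at all tight points. It is nonzero and does not involve $r_k$, so it is not a multiple of the form defining (13). $\square$
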